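# SYMMETRY OF GENERALIZED SECOND DERIVATIVES WITHOUT PROX-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Zagrodny expressed the symmetry of second derivatives as an inclusion of the graphical derivative of a subgradient mapping in its coderivative, assuming prox-regularity, subdifferential continuity and proto-differentiability. We show that this inclusion can fail for a $C^1$ function with proto-differentiable gradient, but that an inclusion in the other direction needs none of these hypotheses. For every lower semicontinuous function on $\mathbb R^n$, at every limiting subgradient, the regular coderivative of the convexified subgradient mapping (Clarke's, in the Lipschitz case) lies in its strict graphical derivative. For amenable functions and Clarke regular Lipschitz functions, the same holds for the limiting coderivative of the usual subgradient mapping. The method also yields invariance of domain for the Clarke subdifferential of any locally Lipschitz function at its limiting subgradients. Finally, the original inclusion is shown to characterize gradients among continuous semismooth\* vector fields on convex domains.

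## 1. Introduction

A $C^1$ vector field on an open convex set is a gradient exactly when its Jacobian is everywhere symmetric. Rockafellar and Zagrodny [1] asked what remains of this symmetry when the gradient gives way to the subgradient mapping of a nonsmooth function. Their answer concerns prox-regular functions. We give one that applies to all lower semicontinuous (lsc) functions, and we prove a converse to theirs for semismooth\* fields.

Our terminology follows [2]. For a mapping $S:\mathbb R^n\rightrightarrows\mathbb R^n$ with graph $G$ and a point $p=(\bar x,\bar v)\in G$, the *tangent* and *paratingent* cones are
$$T_G(p)=\limsup_{t\searrow0}\frac{G-p}{t},\qquad P_G(p)=\limsup_{t\searrow0,\ G\ni q\to p}\frac{G-q}{t}.$$
The *regular normal cone* $\hat N_G(p)$ is the polar of $T_G(p)$, and the *normal cone* $N_G(p)$ is the outer limit of $\hat N_G(q)$ as $q\to p$ in $G$. Both $P_G$ and $N_G$ are outer semicontinuous on $G$. With $J(w,z)=(z,-w)$, these cones define the derivative, strict derivative, regular coderivative and coderivative:
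$$\begin{aligned}z\in DS(\bar x|\bar v)(w)&\iff(w,z)\in T_G(p),&\quad z\in D_*S(\bar x|\bar v)(w)&\iff(w,z)\in P_G(p),\\ z\in\hat D^*S(\bar x|\bar v)(w)&\iff J(w,z)\in\hat N_G(p),& z\in D^*S(\bar x|\bar v)(w)&\iff J(w,z)\in N_G(p).\end{aligned}$$
For a $C^1$ mapping the first two are given by the Jacobian and the last two by its transpose. An inclusion between the two kinds is therefore a statement of symmetry.

Write $\hat\partial f$ and $\partial f$ for the regular and limiting subgradient mappings. The theorem of [1] is that
$$DS(\bar x|\bar v)(w)\subset D^*S(\bar x|\bar v)(w)\quad\text{for all }w\tag{1.1}$$
when $S=\partial f$ is proto-differentiable and $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Later results of this type also stay within the prox-regular class. They include the equality of the convex hulls of $D^*(\nabla f)(\bar x)(w)$ and $D_*(\nabla f)(\bar x)(w)$ for Lipschitz gradients [2, Thm. 13.52], the self-adjoint subspaces of Gfrerer and Outrata [3], and the theory of strict proto-differentiability [4], [5]. All rest on the graph being a Lipschitz manifold.

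Outside that class, (1.1) can fail even for a $C^1$ function with proto-differentiable gradient (Proposition 3.5). A hint of what survives comes from $f(x)=\frac12\max\{x,0\}^2$ at $\bar x=0$. For $w=-1$, the derivative, coderivative and strict derivative of $f'$ are $\{0\}$, $\{-1,0\}$ and $[-1,0]$. It is the second of these two inclusions that holds in general. To state it we use the *convexified* subgradient mapping
$$\bar\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{con}\bigcup_{|x'-x|<\varepsilon}\partial f(x'),$$
which has closed graph. For locally Lipschitz $f$ this is Clarke's subdifferential; otherwise it may be larger.

**Theorem 1.1.** *Let $f:\mathbb R^n\to(-\infty,\infty]$ be lsc, and let $\bar v\in\partial f(\bar x)$.*

(a) *Without further assumptions,*
$$\hat D^*(\bar\partial f)(\bar x|\bar v)(w)\subset D_*(\bar\partial f)(\bar x|\bar v)(w)\quad\text{for all }w.\tag{1.2}$$

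(b) *If $f=f_1+f_2$, with $f_1$ Lipschitz and Clarke regular around $\bar x$ and $f_2$ amenable at $\bar x$, then*
$$D^*(\partial f)(\bar x|\bar v)(w)\subset D_*(\partial f)(\bar x|\bar v)(w)\quad\text{for all }w.\tag{1.3}$$

Clarke regularity means that $\bar\partial f_1=\hat\partial f_1$. Amenability means that $f_2=g\circ F$ near $\bar x$, with $F$ of class $C^1$ and $g$ proper, lsc and convex, and that no nonzero $y\in N_{\operatorname{dom}g}(F(\bar x))$ has $\nabla F(\bar x)^*y=0$. Thus neither part has a second-order hypothesis, and the graphs need not be manifolds.

A symmetric linear relation of full dimension is surjective once it is injective. Our method gives a nonlinear counterpart.

**Theorem 1.2.** *Let $f:\mathbb R^n\to(-\infty,\infty]$ be lsc, and let $\bar v\in\partial f(\bar x)$.*

(a) *The mapping $(\bar\partial f)^{-1}$ has a single-valued Lipschitz localization around $\bar v$ for $\bar x$ if and only if $0\in D_*(\bar\partial f)(\bar x|\bar v)(w)$ implies $w=0$.*

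(b) *Suppose that $f$ is Lipschitz around $\bar x$, and that $\bar x$ has a neighborhood $U$ in which $\bar\partial f(x)\ni v$ has at most one solution for each $v$ near $\bar v$. Then for each $v$ sufficiently near $\bar v$ it has exactly one solution in $U$, and this solution depends continuously on $v$.*

Part (a) has the form of Kummer's criterion for Lipschitz mappings [6]. For general set-valued mappings a second condition, on the coderivative, must be added [3, Thm. 2.7]. Here it is not needed.

Our third result identifies settings in which (1.1) is exactly the condition for a potential to exist. Following [7], $S$ is *semismooth\** at $p\in G$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$|\langle\xi,q-p\rangle|\le\varepsilon|\xi||q-p|\quad\text{when }q\in G,\ |q-p|<\delta,\ \xi\in N_G(q).\tag{1.4}$$
This is automatic for locally closed semialgebraic graphs [3, Prop. 2.10]. Following [8], a locally bounded, nonempty-valued mapping $S$ with closed graph over an open set $O$ is *conservative* if there is a locally Lipschitz $f$ with the following property. Along every absolutely continuous curve in $O$, for almost every $t$,
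$$(f\circ x)'(t)=\langle v,\dot x(t)\rangle\quad\text{for all }v\in S(x(t)).\tag{1.5}$$

**Theorem 1.3.** *Let $O\subset\mathbb R^n$ be open and convex.*

(a) *A continuous, everywhere semismooth\* mapping $S:O\to\mathbb R^n$ is the gradient of a $C^1$ function if and only if (1.1) holds at every point of its graph.*

(b) *A semialgebraic, locally bounded mapping $S:O\rightrightarrows\mathbb R^n$ with nonempty convex values and closed graph over $O$ is conservative if and only if (1.1) holds at every point of its graph.*

A distributional test for potentials appears in [9], and the semialgebraic conservative fields of a given function are described in [10]. The test in Theorem 1.3 is pointwise and refers to no potential.

The closest antecedent of Theorem 1.1 lies in sheaf theory. The involutivity theorem of Kashiwara and Schapira [11, Thm. 6.5.4] says that a microsupport $G$ satisfies $J[P_G(p)^\perp]\subset T_G(p)$. Vichery [12] built from microsupports a subdifferential lying between $\partial f$ and $\bar\partial f$ for Lipschitz $f$, and Guillermou and Viterbo [13] strengthened involutivity to a rigidity property under Hamiltonian deformations. Involutivity sees only the linear span of $P_G(p)$, which is the whole plane in the example above. We expect that the estimates behind it could also give (1.2) in the Lipschitz case, but we have not seen that stated. Our proof uses no sheaves. It borrows two standard devices from symplectic topology: generating functions (see [14]) and homogenization by an extra variable.

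Section 2 produces chords of gradient graphs in prescribed directions. Section 3 deduces Theorems 1.1 and 1.2 and gives the counterexamples. Theorem 1.3 is proved in Section 4.

## 2. Chords of Gradient Graphs

We use Rabinowitz's saddle point theorem in the following form [15, Chap. 2]. Let $\Phi$ be a $C^1$ function on a Euclidean space with complementary affine subspaces $X^+$ and $X^-$. Suppose $\Phi$ is bounded below on $X^+$ and tends to $-\infty$ at infinity on $X^-$. Then there are a finite $c\le\max_{X^-}\Phi$ and a sequence along which $\Phi\to c$ and $\nabla\Phi\to0$.

**Lemma 2.1.** *Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ with bounded gradient, and suppose*
$$f(y)\ge f(a)+\langle b,y-a\rangle-K|y-a|^2\quad\text{for all }y.\tag{2.1}$$
*Let $H\le0$ be a $C^1$ function on $\mathbb R^n\times\mathbb R^n$ with compact support and $H(a,b)<0$, so that*
$$\delta:=\min_u\big\{|u|^2-H\big(a,b-(K+1)u\big)\big\}>0.$$
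*Then there exist $(x,v)\in\operatorname{supp}H$ and $y$ such that*
$$y=x-\nabla_vH(x,v),\qquad\nabla f(y)=v,\qquad\nabla f(x)=v-\nabla_xH(x,v),\tag{2.2}$$
$$f(x)-f(y)-\langle v,x-y\rangle+H(x,v)\le-\delta.\tag{2.3}$$

**Proof.** Let $\Phi(x,y,v)$ be the left side of (2.3). The equations (2.2) say that $\nabla\Phi=0$. Consider the complementary affine subspaces
$$X^+=\{(x,y,v)\mid x=y\},\qquad X^-=\{(a,\ a+u,\ b-(K+1)u)\mid u\in\mathbb R^n\}.$$
On $X^+$ we have $\Phi=H$, which is bounded below. On $X^-$, (2.1) gives
$$\Phi\le-|u|^2+H\big(a,b-(K+1)u\big)\le\min\{-\delta,-|u|^2\}.$$
Hence there is a sequence $(x^\nu,y^\nu,v^\nu)$ along which $\Phi\to c\le-\delta$ and $\nabla\Phi\to0$.

The vectors $v^\nu$ are bounded, since $v^\nu-\nabla f(y^\nu)\to0$. If $(x^\nu,v^\nu)$ lay outside $\operatorname{supp}H$ along a subsequence, then $x^\nu-y^\nu\to0$ along it. Since $f$ is Lipschitz, this would force $c=0$. Thus $(x^\nu,v^\nu)\in\operatorname{supp}H$ eventually, the whole sequence is bounded, and any cluster point will do. □

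**Definition 2.2.** *A smoothing of an lsc function $f:O\to(-\infty,\infty]$, with $O$ open, is a sequence of $C^1$ functions $f^\nu$ on $O$ that epi-converges to $f$ there. Its limit graph $\Gamma$ is the outer limit of the sets $\operatorname{gph}\nabla f^\nu$ in $O\times\mathbb R^n$. It has consistent values if $f^\nu(x^\nu)-f^\nu(y^\nu)\to0$ along any subsequence for which $(x^\nu,\nabla f^\nu(x^\nu))$ and $(y^\nu,\nabla f^\nu(y^\nu))$ tend to the same point of $\Gamma$.*

**Theorem 2.3.** *Let $\Gamma$ be the limit graph of a smoothing of $f$ on $O$ with consistent values. Let $H\le0$ be $C^1$ with compact support, and suppose that $x$ and $x-\nabla_vH(x,v)$ lie in $O$ for all $(x,v)\in\operatorname{supp}H$. If $H$ is negative somewhere on $\operatorname{gph}\partial f$, there is a point $(x,v)$ with $H(x,v)<0$ such that*
$$\big(x,\ v-\nabla_xH(x,v)\big)\in\Gamma\quad\text{and}\quad\big(x-\nabla_vH(x,v),\ v\big)\in\Gamma.\tag{2.4}$$

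Note that the two points in (2.4) differ by $J\nabla H(x,v)$.

**Proof.** The points $x$ and $x-\nabla_vH(x,v)$, for $(x,v)\in\operatorname{supp}H$, form a compact set $C\subset O$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ with compact support in $O$ and equal to $1$ near $C$. By epi-convergence, the $f^\nu$ have a common lower bound $m$ on $\operatorname{supp}\chi$. The functions $h^\nu=\chi f^\nu+(1-\chi)m$ are $C^1$ on $\mathbb R^n$, each with bounded gradient. They are at least $m$, and they agree with $f^\nu$ near $C$.

Since subgradients are limits of proximal subgradients, there is a proximal subgradient $b$ at a point $a$ with $H(a,b)<0$. Put $\kappa(y)=K|y-a|^2-\langle b,y-a\rangle$. Take a small closed ball $B$ around $a$ on which $\chi=1$. For large $K$, the point $a$ is the unique minimizer of $f+\kappa$ on $B$, and $m+\kappa>f(a)+1$ outside $B$. By epi-convergence, global minimizers $a^\nu$ of $h^\nu+\kappa$ then converge to $a$. Their minimality says that $h^\nu$ satisfies (2.1) at $a^\nu$, with the same $K$ and with $b^\nu=-\nabla\kappa(a^\nu)\to b$.

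For large $\nu$, Lemma 2.1 supplies points $(x^\nu,y^\nu,v^\nu)$ satisfying (2.2) and (2.3) for $f^\nu$, with constants $\delta^\nu\to\delta>0$. Pass to a subsequence with $(x^\nu,v^\nu)\to(x,v)$. Then (2.4) holds.

If $H(x,v)$ were $0$, the point $(x,v)$ would maximize $H$, so $\nabla H(x,v)=0$. Both gradient pairs would then tend to $(x,v)$. By consistency of values, the left side of (2.3) would tend to $0$, which is impossible. □

## 3. Passage to General Functions

Limits of gradients of smooth approximations are a familiar source of subgradients; see [16]. We need them only as a lower bound for a mapping.

**Definition 3.1.** *A mapping $S$ covers $f$ on an open set $O$ if $f$ has a smoothing on $O$ with the following property: whenever $(x^\nu,\nabla f^\nu(x^\nu))\to(x,v)\in O\times\mathbb R^n$ along a subsequence on which $f^\nu(x^\nu)$ is bounded, one has $v\in S(x)$.*

**Lemma 3.2.** *In the setting of Theorem 1.1, $\bar\partial f$ covers $f$ on a neighborhood of $\bar x$. Under the hypothesis of part (b), so does $\partial f$.*

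**Proof.** Let $B$ be a closed ball around $\bar x$ with interior $O$, and put
$$g^\nu(x)=\min_{y\in B}\{f(y)+\nu|x-y|\}.$$
These functions are $\nu$-Lipschitz and increase to $f$ on $O$, so they epi-converge there. Let $f^\nu$ be a mollification of $g^\nu$ of radius $\nu^{-2}$. Since $|f^\nu-g^\nu|\le1/\nu$, this is a smoothing of $f$.

Suppose $x^\nu\to x\in O$ with $f^\nu(x^\nu)$ bounded. The vector $\nabla f^\nu(x^\nu)$ is an average of gradients $\nabla g^\nu(x')$ with $|x'-x^\nu|\le\nu^{-2}$. A minimizer $y$ for such an $x'$ satisfies $|y-x'|=O(1/\nu)$, uniformly in $x'$, so $y\in O$ for large $\nu$. For small $h$ we then have
$$f(y+h)-f(y)\ge g^\nu(x'+h)-g^\nu(x'),$$
whence $\nabla g^\nu(x')\in\hat\partial f(y)$. Every cluster point of $\nabla f^\nu(x^\nu)$ therefore lies in $\bar\partial f(x)$.

For the second assertion write $f_2=g\circ F$. Choose $O$ so small that $f_1$ is Lipschitz and regular near its closure, and that the constraint qualification holds at every $x\in O$ with $F(x)\in\operatorname{dom}g$. Let $f^\nu=f_1^\nu+(e_{1/\nu}g)\circ F$, where $f_1^\nu$ is a mollification of $f_1$ of radius $1/\nu$ and $e_{1/\nu}g$ is the Moreau envelope. The first term converges uniformly and the second increases to $g\circ F$, so this is a smoothing. Moreover
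$$\nabla f^\nu(x^\nu)=\nabla f_1^\nu(x^\nu)+\nabla F(x^\nu)^*y^\nu,\qquad y^\nu\in\partial g(z^\nu),$$
where $z^\nu$ is the proximal point of $F(x^\nu)$.

Suppose these gradients tend to $v$ while $x^\nu\to x\in O$ and the values stay bounded. Because $g$ has an affine minorant, $z^\nu\to F(x)$ with $g(z^\nu)$ bounded, and so $F(x)\in\operatorname{dom}g$. If $y^\nu$ were unbounded, normalizing it would produce a unit vector $y\in N_{\operatorname{dom}g}(F(x))$ with $\nabla F(x)^*y=0$. Hence $y^\nu$ is bounded, and
$$v\in\bar\partial f_1(x)+\nabla F(x)^*\partial g(F(x))\subset\hat\partial f_1(x)+\hat\partial f_2(x)\subset\partial f(x).\qquad\square$$

The next result resembles Ekeland's principle, except that its conclusion concerns chords instead of normals.

**Proposition 3.3.** *Let $S$, with graph $G$, cover $f$ on $O$, and suppose $f(0)=0$ and $0\in\partial f(0)$. Let $\varepsilon>0$ and $0<r\le\frac12$, with $\{|x|\le r\}\subset O$. Let $\varphi$ be a $C^1$ function on $\mathbb R^n\times\mathbb R^n$ such that*
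$$\varphi(q)\ge\varphi(0)-\varepsilon r\quad\text{for all }q\in G\text{ with }|q|\le r.$$
*Then some $q\in G$ with $|q|\le r$ satisfies $\operatorname{dist}\big(J\nabla\varphi(q),P_G(q)\big)\le5\varepsilon$.*

**Proof.** The given smoothing need not have consistent values, so we add a variable. On $O\times(0,\infty)$ the functions $sf^\nu(x)$ form a smoothing of $\tilde f(x,s)=sf(x)$. Their gradients are
$$(\eta,u)=\big(s\nabla f^\nu(x),\ f^\nu(x)\big).$$
Their values equal $su$ and so are consistent. Let $\tilde\Gamma$ be the limit graph. By Definition 3.1, the smooth mapping $\Pi(x,s,\eta,u)=(x,\eta/s)$ sends $\tilde\Gamma$ into $G$. If $v\in\hat\partial f(x)$, then $(v,f(x))\in\hat\partial\tilde f(x,1)$. Passing to the limit shows that $m_0=(0,1,0,0)$ lies in $\operatorname{gph}\partial\tilde f$.

Write $q=(x,v)=\Pi(x,s,\eta,u)$, and put
$$R=\big(|q|^2+(s-1)^2+u^2\big)^{1/2},\qquad\rho=\varphi(q)-\varphi(0)+\frac{2\varepsilon}{r}R^2.$$
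At points of $\tilde\Gamma$ with $R=r$ we have $\rho\ge\varepsilon r$. The compact set
$$E=\tilde\Gamma\cap\{R\le r\}\cap\{\rho\le\varepsilon r/2\}$$
therefore lies in $\{R<r\}$. Choose a smooth $\chi\ge0$, supported in $\{R<r\}$ and equal to $1$ near $E\cup\{m_0\}$, and define
$$H=-\chi\cdot\max\{\varepsilon r/2-\rho,\ 0\}^2.$$
Then $H(m_0)<0$.

For small $t>0$, Theorem 2.3 applies to $tH$. It gives a point $m_t$ with $H(m_t)<0$, together with two points of $\tilde\Gamma$ that lie within $O(t)$ of $m_t$ and differ by $tJ\nabla H(m_t)$. Along some sequence $t\searrow0$, the points $m_t$ converge to a point $m=(x,s,\eta,u)$, necessarily in $E$. Eventually $\chi=1$ near $m_t$, so the difference is $\tau_tJ\nabla\rho(m_t)$ with $0<\tau_t\to0$.

Applying $\Pi$ to the two points and dividing their difference by $\tau_t$, we find in the limit that
$$e:=\nabla\Pi(m)\,J\nabla\rho(m)\in P_G(q),\qquad q=\Pi(m).$$
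With $\psi=\varphi+(2\varepsilon/r)|\cdot|^2$, the $x$, $s$ and $\eta$ components of $J\nabla\rho(m)$ are $\nabla_v\psi(q)/s$, $4\varepsilon u/r$ and $-\nabla_x\psi(q)$. Hence
$$se=J\nabla\varphi(q)+\frac{4\varepsilon}{r}\big[Jq-(0,uv)\big].$$
The last term has norm at most $5\varepsilon$, because $|q|\le r$ and $|u||v|\le r^2/2$. □

**Proof of Theorem 1.1.** Let $S$, with graph $G$, be either of the mappings in Lemma 3.2. After a translation and the subtraction of an affine function, we may assume $\bar x=\bar v=0$ and $f(0)=0$.

Suppose $\xi=J(w,z)\in\hat N_G(0)$, and take $\varphi=-\langle\xi,\cdot\rangle$, so that $J\nabla\varphi=(w,z)$. For each $\varepsilon>0$, the hypothesis of Proposition 3.3 holds for all small $r$. There are consequently points $q^\nu\to0$ in $G$ with $\operatorname{dist}((w,z),P_G(q^\nu))\to0$. By outer semicontinuity, $(w,z)\in P_G(0)$. This proves (a).

In case (b), the same argument gives $\hat N_G(q)\subset JP_G(q)$ at every nearby point $q$ of $G=\operatorname{gph}\partial f$. Taking outer limits yields (1.3). □

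**Proof of Theorem 1.2.** Normalize as before, and let $G=\operatorname{gph}\bar\partial f$.

(a) Necessity is immediate. Conversely, the condition gives $\kappa>0$ such that $|x'-x|\le\kappa|v'-v|$ for all pairs of points of $G$ near the origin. Only the existence of solutions remains to be shown.

For $q\in G$ near $0$, every $(w,z)\in P_G(q)$ has $|w|\le\kappa|z|$. Thus $\operatorname{dist}((d,0),P_G(q))\ge1/(1+\kappa)$ for every unit vector $d$. Fix $\varepsilon>0$ with $5\varepsilon<1/(1+\kappa)$. Given a small $y\ne0$, put $r=|y|/\varepsilon$.

Suppose that no point of the compact set $G\cap\{|q|\le r\}$ has $v=y$. We can then apply Proposition 3.3 to a $C^1$ function $\varphi$ equal to $|v-y|$ near that set. There $J\nabla\varphi=(d,0)$ with $|d|=1$, and we have a contradiction. So $y\in\bar\partial f(x)$ for some $x$ with $|x|\le|y|/\varepsilon$.

(b) Near $0$, the mollifications of $f$ form a smoothing with consistent values whose limit graph lies in $G$. Take a small closed ball $B\subset U$ around $0$. By uniqueness and the closedness of $G$, there is an open ball $V$ around $0$ such that, for $v\in V$, there is at most one solution in $U$ and none in $B\setminus\frac12B$.

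Fix $y\in V$. Composing a radial bump with a diffeomorphism, we obtain a smooth $\beta\le0$ with compact support in $V$ such that $\beta(0)<0$ and $y$ is the only critical point in $\{\beta<0\}$. Let $\chi\ge0$ be smooth, supported in $\operatorname{int}B$ and equal to $1$ on $\frac23B$. Apply Theorem 2.3 to $H=t\chi(x)\beta(v)$ with $t>0$ small.

The second point in (2.4) lies over $B$, hence over $\frac12B$. Therefore $\chi=1$ near $x$, and both $x$ and $x-t\nabla\beta(v)$ are solutions for $v$. Uniqueness forces $\nabla\beta(v)=0$, so $v=y$. Thus every $y\in V$ has a solution in $B$. Continuity follows from the closedness of $G$ and the compactness of $B$. □

**Example 3.4.** The two subgradient mappings in Theorem 1.1(a) cannot be replaced by a single one.

For $f(x)=-|x|$, the graph of $\partial f$ near $(0,1)$ is a half-line, with $\hat D^*(\partial f)(0|1)(w)=[0,\infty)$ and $D_*(\partial f)(0|1)(w)=\{0\}$. So (1.2) fails for $\partial f$.

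For $f(x)=\big||x_1|+x_2\big|$ we have $\bar\partial f(0)=[-1,1]^2$. For $x\ne0$, the set $\bar\partial f(x)$ lies in the diagonals and horizontal sides of this square. Near the point $(0,\bar v)$ with $\bar v=(1,0)$, the graph is therefore $\{0\}\times\{v_1\le1\}$. At $w=(-1,0)$ the regular coderivative is $\mathbb R^2$ and the strict derivative is empty. Both parts of Theorem 1.2 fail there too. So it is not enough to assume $\bar v\in\bar\partial f(\bar x)$.

We show next that the theorem of [1] does not extend even to $C^1$ functions.

**Proposition 3.5.** *There is a $C^1$ function $f$ on $\mathbb R^2$ such that $\nabla f$ is proto-differentiable at $0$ but violates (1.1) there.*

**Proof.** For $r>0$ define $k$ and $m$ by $k(0)=0$ and
$$k'(r)=\int_0^r\tau^{-3/2}\sin\frac1\tau\,d\tau=\sqrt r\cos\frac1r+O(r^{3/2}),\qquad m(r)=\int_0^r2\sin^2\frac1\tau\,d\tau=r+O(r^2).$$
The first integral is improper, and both estimates come from integration by parts. Put $f=0$ for $x_1\le0$, and
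$$f(x)=k(x_1)+m(x_1)\,x_1\arctan t,\qquad t=x_2/x_1,\quad\text{for }x_1>0.$$
As $x_1\searrow0$ we have, uniformly in $x_2$,
$$\partial_1f=\sqrt{x_1}\cos(1/x_1)+O(x_1),\qquad\partial_2f=m(x_1)/(1+t^2).$$
Hence $f$ is $C^1$.

As $\tau\searrow0$, the quotient $\partial_2f(\tau w)/\tau$ tends locally uniformly to $\max\{w_1,0\}^3/|w|^2$, read as $0$ at $w=0$. On any fixed interval of positive values of $w_1$, the quotient $\partial_1f(\tau w)/\tau$ takes any prescribed value once $\tau$ is small. The rescaled graphs therefore converge to
$$\{(w,0)\mid w_1\le0\}\ \cup\ \{(w,z)\mid w_1\ge0,\ z_2=w_1^3/|w|^2\}.$$
So $\nabla f$ is proto-differentiable at $0$, and $(0,1)\in D(\nabla f)(0)(1,0)$.

Now let $z^\nu\in\hat D^*(\nabla f)(x^\nu)(w^\nu)$ with $x^\nu\to0$, $w^\nu\to(1,0)$ and $z^\nu\to z$. If $x_1^\nu\le0$, the graph contains a line in the $x_2$ direction through the point in question, so $z_2^\nu=0$. If $x_1^\nu>0$, then $z^\nu=\nabla^2f(x^\nu)w^\nu$, where $\partial_{22}f=O(1)$ and
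$$\partial_{11}f=x_1^{-3/2}\big(1+O(\sqrt{x_1})\big)\sin\frac1{x_1}+O(1),\qquad\partial_{12}f=\frac{2\sin^2(1/x_1)}{1+t^2}+\frac{m(x_1)}{x_1}\,\frac{2t^2}{(1+t^2)^2}.$$
Along such points, boundedness of $z_1^\nu$ forces $\sin(1/x_1^\nu)\to0$, and then $\limsup\partial_{12}f(x^\nu)\le\frac12$. In either case $z_2\le\frac12$. Thus $(0,1)\notin D^*(\nabla f)(0)(1,0)$. □

## 4. The Semismooth Case

Semismoothness restores (1.1). The function $g$ in the next proof is the error in the trapezoidal rule, which Gfrerer [5] studied under strict proto-differentiability.

We use the viability theorem [17, Sect. 4.2]. Let $G$ be relatively closed in an open set $W$, and let $K$ be a continuous mapping on $W$ with nonempty compact convex values. Suppose $\min_{d\in K(q)}\langle\xi,d\rangle\le0$ for all $q\in G$ and $\xi\in N_G(q)$. Then from each point of $G$ there is a solution of $\dot q\in K(q)$ in $G$, which can be continued as long as it stays in a compact subset of $W$.

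**Theorem 4.1.** *A conservative mapping $S$ satisfies (1.1) at every point where it is semismooth\*.*

**Proof.** Take the point to be the origin, and let $f$ be a potential with $f(0)=0$. For $q=(x,v)$ put $g(q)=f(x)-\frac12\langle x,v\rangle$. By (1.5), along any Lipschitz curve in $G$,
$$\frac{d}{dt}g(q)=\tfrac12\langle Jq,\dot q\rangle\quad\text{a.e.}\tag{4.1}$$
For $0<\varepsilon<\frac12$, condition (1.4) allows us to use $K(q)=\{d\mid|d+q|\le\varepsilon|q|\}$ near $0$. The resulting curves satisfy $|q(t)|\le|q(0)|e^{-t/2}$. Since $\langle Jq,q\rangle=0$, the derivative (4.1) is at most $\frac\varepsilon2|q|^2$ in absolute value. Integration over $[0,\infty)$ gives $|g(q(0))|\le\frac\varepsilon2|q(0)|^2$. Thus
$$g(q)=o(|q|^2)\quad\text{on }G.\tag{4.2}$$

Suppose that a unit vector $e\in T_G(0)$ has $Je\notin N_G(0)$. Then there is $c\in(0,1)$ with $\langle\xi,Je\rangle\le1-c$ for all unit normals $\xi$ at points near $0$. The constant set $K=\{d\mid|d|\le2,\ \langle Je,d\rangle\ge c\}$ meets the viability condition, as is seen by taking $d=Je-\xi$.

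For arbitrarily small $\tau>0$ there is a point of $G$ within $c\tau/8$ of $\tau e$. Follow a solution from it for time $c\tau/16$. The solution stays within $c\tau/4$ of $\tau e$, so $\langle Jq,\dot q\rangle\ge c\tau/2$. By (4.1), $g$ increases by at least $c^2\tau^2/64$. This contradicts (4.2). □

**Corollary 4.2.** *If $f$ is semialgebraic and locally Lipschitz, both $\partial f$ and $\bar\partial f$ satisfy (1.1) everywhere. If $f$ is also Clarke regular, then $D(\partial f)\subset D^*(\partial f)\subset D_*(\partial f)$ at every point of the graph.*

**Proof.** Both mappings are semialgebraic, and they are conservative by [8]. Apply Theorems 4.1 and 1.1(b). □

For the converse we need two further facts.

The first is the theorem of Černavskii and Väisälä [18, Sect. I.4]. For a continuous, open mapping $Y$ with discrete fibers from a domain of $\mathbb R^n$ into $\mathbb R^n$, the local degree $i(x)$ is nonzero and of constant sign. Each point has a connected open neighborhood that $Y$ maps properly onto a ball.

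The second is due to Almgren; see [19, Sects. 1–2]. The graph of a Lipschitz $Q$-valued function on a ball $V\subset\mathbb R^n$, oriented by $V$ and counted with multiplicity, is an integer rectifiable $n$-current of finite mass with no boundary over $V$.

Call a subspace $L$ *isotropic* if $JL\perp L$. This means that $d\lambda$ vanishes on $L$, where $\lambda=\sum v_i\,dx_i$.

**Proof of Theorem 1.3.** The necessity of (1.1) follows in both cases from Theorem 4.1. Assume then that $JT_G(q)\subset N_G(q)$ for all $q\in G$. Let $E_{k,m}$ be the relatively closed set of points $p\in G$ at which (1.4) holds with $\varepsilon=1/k$ and $\delta=1/m$.

(a) We may assume $n\ge2$. Since $O$ is convex, it suffices to show that the continuous form $\theta=\sum S_i(x)\,dx_i$ has $d\theta=0$ as a distribution.

*Step 1: the exceptional set.* The subspace $L(q)=N_G(q)^\perp$ lies in $T_G(q)$ by [2, Thms. 6.26, 6.28]. Hence
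$$JL(q)\subset JT_G(q)\subset N_G(q)\subset L(q)^\perp.$$
So $L(q)$ is isotropic and $\dim L(q)\le n$. When equality holds, $T_G(q)=L(q)$. Let $\Sigma$ be the set where $\dim L(q)<n$.

Fix a countable dense family of $(n-1)$-dimensional subspaces of $\mathbb R^{2n}$. For $q\in\Sigma$, compactness gives a member $W$ of this family and an integer $k$ such that
$$|\langle\xi,d\rangle|\le|d|/k\ \text{ for all unit }\xi\in N_G(q)\quad\Longrightarrow\quad\operatorname{dist}(d,W)\le|d|/2.$$
Choose also $m$ with $q\in E_{k,m}$. If $q,q'\in\Sigma$ have the same data $(W,k,m)$ and $|q-q'|<1/m$, the implication applies to $d=q-q'$. Projection onto $W$ thus has a Lipschitz inverse on small pieces of each such class. It follows that $\Sigma$ is covered by countably many compact sets of finite Hausdorff measure $\mathcal H^{n-1}$. The same is true of its image under $\pi(x,v)=x$.

*Step 2: $d\theta=0$ near $\pi(p)$ when $p\in G\setminus\Sigma$.* Complete an orthonormal basis $e_i$ of $L(p)$ by the vectors $-Je_i$. In the resulting coordinates $(y,\eta)$, the mapping $J$ keeps its form and $L(p)=\{\eta=0\}$. By outer semicontinuity, normals $(a,b)$ at points near $p$ satisfy $|a|\le|b|$. By (1.1), tangents $(\dot y,\dot\eta)$ there satisfy $|\dot\eta|\le|\dot y|$. So for each $(y,\eta)\in G$ near $p$,
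$$|\eta'-\eta|\le2|y'-y|\quad\text{for all }(y',\eta')\in G\text{ sufficiently near }(y,\eta).\tag{4.3}$$

Let $Y(x)$ be the $y$-coordinate of $(x,S(x))$, for $x$ near $\pi(p)$. Its fibers are discrete by (4.3). It is also open. Indeed, take a small closed ball around $x_0$ on whose boundary $Y\ne Y(x_0)$. For $y$ near $Y(x_0)$, the minimum of $|Y-y|$ on this ball is attained at an interior point $x$. Then $(y-Y(x),0)$ is a normal to $G$, so it vanishes.

Choose a connected neighborhood $U$ of $\pi(p)$ that $Y$ maps properly onto a ball $V$. Assign to $y\in V$ the $\eta$-coordinates of the points $(x,S(x))$ with $x\in U\cap Y^{-1}(y)$, each counted $|i(x)|$ times. By additivity of the degree, this is a continuous $Q$-valued function for some fixed $Q$. By (4.3), its pointwise Lipschitz constant is at most $2\sqrt Q$ everywhere, so it is Lipschitz on $V$.

Its graph current $\mathbf T$ is carried by $G\cap\pi^{-1}(U)$, with multiplicity at least $1$. Since $\mathcal H^n(\Sigma)=0$, almost all its tangent planes are isotropic. The projection $\pi$ maps this carrier homeomorphically onto $U$. Therefore $\pi_\#\mathbf T$ has no boundary in $U$, and by the constancy theorem it is $c$ times integration over $U$. Injectivity of $\pi$ and the area formula give $c\ne0$.

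On $G$ we have $\lambda=\pi^*\theta$. For any test form $\alpha$ of degree $n-2$ on $U$, it follows that
$$0=\mathbf T\big(d(\lambda\wedge\pi^*\alpha)\big)=-\mathbf T(\lambda\wedge\pi^*d\alpha)=-c\int\theta\wedge d\alpha.$$
Thus $d\theta=0$ on $U$.

*Step 3: removal of the exceptional set.* We use Besicovitch's classical argument. Suppose $Z=\operatorname{supp}d\theta$ is nonempty. By Steps 1 and 2 and Baire's theorem, some open set $O'$ meets $Z$ in a nonempty set of finite $\mathcal H^{n-1}$ measure. Let $\alpha$ be a test form on $O'$.

Cover $Z\cap\operatorname{supp}\alpha$ by finitely many nonoverlapping dyadic cubes with centers $x_j$ and sides $r_j<\delta$, keeping $\sum r_j^{n-1}$ bounded as $\delta\to0$. By [20, Lemma 3.1], there are smooth functions $\chi_j$, supported in the doubled cubes and summing to $1$ on the cubes, with $|\chi_j|+r_j|\nabla\chi_j|\le C$. We may arrange that the cubes cover a neighborhood of $Z\cap\operatorname{supp}\alpha$. Then
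$$\Big|\int\theta\wedge d\alpha\Big|=\Big|\sum_j\int\big(\theta-\theta(x_j)\big)\wedge d(\chi_j\alpha)\Big|\le C'\omega(\delta)\sum_jr_j^{n-1},\tag{4.4}$$
where $\omega(\delta)$ is the largest oscillation of $\theta$ on the doubled cubes. The right side tends to $0$. So $d\theta=0$ on $O'$, a contradiction.

(b) Take a $C^2$ cell decomposition of $\mathbb R^{2n}$ compatible with $G$ [21]. Each cell $M\subset G$ projects by a submersion, with connected fibers, onto a cell $X\subset O$.

By Baire's theorem, the points of $M$ that for every $k$ are interior, relative to $M$, to some $E_{k,m}$ are dense in $M$. At such a point $q$, (1.4) gives $N_G(q)\perp T_M(q)$, and (1.1) then makes $T_M(q)$ isotropic. By continuity, all tangent spaces of $M$ are isotropic.

Let $w\in T_X(x)$. Pairing a lift $(w,z')\in T_M(x,v)$ with a vertical tangent $(0,z)$ gives $\langle z,w\rangle=0$. So $\langle v,w\rangle$ is constant on the fiber of each cell and takes only finitely many values on $S(x)$. By convexity,
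$$S(x)-S(x)\perp T_X(x).\tag{4.5}$$
In particular, on the open cells $S$ is a $C^2$ mapping with symmetric Jacobian. It defines almost everywhere a locally bounded form $\theta$, closed on those cells.

We claim that $d\theta=0$ on $O$, which needs proof only for $n\ge2$. Outside a closed set $A$ of dimension at most $n-2$, the remaining cells consist locally of a single hypersurface $\{\sigma=0\}$ with $d\sigma\ne0$. By (4.5), local boundedness and the closedness of $G$, the form $\theta\wedge d\sigma$ extends continuously across it. Let $\chi$ be a cutoff on $\mathbb R$ equal to $1$ near $0$. For test forms $\alpha$ in such a neighborhood, as $\delta\to0$,
$$\int\theta\wedge d\alpha=\int\theta\wedge d\big(\chi(\sigma/\delta)\alpha\big)=\frac1\delta\int\chi'(\sigma/\delta)\,\theta\wedge d\sigma\wedge\alpha+o(1)\to0,$$
because $\int\chi'=0$. The set $A$ is removed as in (4.4), since now $\theta$ is bounded and $\sum r_j^{n-1}$ can be made to tend to $0$. This proves the claim.

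Hence $\theta=df$ for a locally Lipschitz $f$. The closedness of $G$ and the convexity of the values give $\bar\partial f\subset S$. Along an absolutely continuous curve, for almost every $t$, the velocity is tangent to the cell containing $x(t)$, and $(f\circ x)'(t)=\langle v,\dot x(t)\rangle$ for some $v\in\bar\partial f(x(t))$. By (4.5), this equation holds for all $v\in S(x(t))$, which is (1.5). □

Semismoothness cannot be dropped from either direction of part (a). Proposition 3.5 shows this for one direction. For the other, let $W:\mathbb R\to\mathbb R$ be continuous and nowhere differentiable. For every $c$, the function $W(t)-ct$ has dense sets of local maxima and local minima, so all normal cones to $\operatorname{gph}W$ equal $\mathbb R^2$. The field $(W(x_2),-W(x_1))$ then has all normal cones equal to $\mathbb R^4$ and satisfies (1.1), but it is not a gradient. We do not know whether semismoothness can replace semialgebraicity in part (b).
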